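# Gradient Methods with Dynamic Inexact Oracles: A Proof by Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han showed that the primal-dual gradient method for bilinearly coupled minimax problems still converges exponentially when its dual update is replaced by a general contractive first-order method. We give a simpler proof of this theorem. The oracle state is compared with its own previous value, rather than with the exact solution of the inner problem. The squared increment of the oracle state plus the squared primal error is then a Lyapunov function, with no weight to be chosen. The proof needs no conjugate function, no analysis of the exact gradient method, and no small-gain theorem. The same approach proves Han's explicit result for the primal-dual gradient method on a larger range of step sizes.

## I. Introduction

The subject of this paper is the minimax problem

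$$\min_{x\in\mathbb R^n}\ \max_{y\in\mathbb R^m}\ L(x,y):=f(x)+y^TAx-g(y),\tag{1}$$

where $f$ and $g$ are smooth, $f$ is convex, $g$ is strongly convex, and $A$ has full column rank. The primal objective is $p(x):=\max_yL(x,y)$, and the dual objective is $d(y):=\inf_xL(x,y)$. Their unique optimizers $x^\star$ and $y^\star$ satisfy the usual optimality conditions (see Appendix)

$$\nabla f(x^\star)+A^Ty^\star=0,\qquad \nabla g(y^\star)-Ax^\star=0.\tag{2}$$

The algorithms of interest update the primal variable by

$$x^{k+1}=x^k-\eta_1\big(\nabla f(x^k)+A^Ty^k\big),\tag{3}$$

and obtain $y^k$ from a warm-started iterative method for the inner maximization. Han [7] calls such a method a *dynamic inexact oracle*. One gradient step per iteration gives the *primal-dual gradient method* (PDGM). Han's main theorem [7, Thm. 10] establishes exponential convergence for a family of oracles with momentum. A companion result [7, Thm. 8] gives explicit step sizes for the PDGM.

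Han's proof follows the distance from the oracle state to the moving point $\nabla g^*(Ax^k)$, where $g^*$ is the conjugate of $g$. It has four parts:

1. Conjugate duality shows that this point is Lipschitz in $x^k$, and that $p$ is smooth and strongly convex.
2. The exact gradient step on $p$ is shown to be a contraction.
3. Both updates are rewritten as error dynamics around the moving point.
4. The two resulting estimates are combined by a small-gain theorem.

The earlier analysis of the PDGM by Du and Hu [5] has the same first three parts and ends with a tuned weighted sum. The general timescale-separation theorem of Carnevale et al. [3, Thm. 1] assumes a Lipschitz equilibrium map and a contractive reduced system, so its use here still requires parts 1 and 2. Short direct proofs are known for the PDGM itself: see Alghunaim and Sayed [1] for linear $f$, and Dirren et al. [9, App. D.1] for small step sizes. Those proofs do not treat general oracles.

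*Contribution.* We prove the main theorem under its original hypotheses (Theorem 9) without any of the four parts above. Han's contraction hypothesis can be applied to *two consecutive states* $\xi^k,\xi^{k+1}$ of the oracle, and their difference controls the residual of the inner problem. It follows that

$$\|x^k-x^\star\|^2+\|\xi^{k+1}-\xi^k\|_P^2$$

decreases geometrically, where $P$ is the matrix in that hypothesis. The proof consists of Lemmas 5 and 6 and the addition of two inequalities. A variant proves the companion result on a range of step sizes that contains Han's and does not depend on the smallest singular value of $A$ (Theorem 7).

The two terms have continuous-time precedents. Squared distance to a saddle point goes back to Arrow, Hurwicz, and Uzawa [2]. Squared velocity is Krasovskii's Lyapunov function, applied to primal-dual flows by Feijer and Paganini [6]. Cherukuri et al. [4, Thm. 5.1] add the two to obtain a strict Lyapunov function for saddle-point flows. Here only the primal variable contributes a distance and only the oracle contributes a velocity, which is what accommodates a discrete-time oracle with internal states.

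## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_P:=(z^TPz)^{1/2}$ for $P\succ0$. The class $\mathcal S(\mu,\beta)$ consists of the $\mu$-strongly convex functions with $\beta$-Lipschitz gradient, where $\mu=0$ means convex. We write $(v,w)\in\mathsf{sec}(\mu,\beta)$ for the *sector constraint*

$$\|w\|^2+\mu\beta\|v\|^2\le(\mu+\beta)\,v^Tw.$$

The following textbook inequalities [8, Thms. 2.1.5, 2.1.9, 2.1.12] are the only results we quote.

**Proposition 1** (Basic properties). *Let $h\in\mathcal S(\mu,\beta)$, $v=z-z'$, and $w=\nabla h(z)-\nabla h(z')$. Then $v^Tw\ge\mu\|v\|^2$ and $(v,w)\in\mathsf{sec}(\mu,\beta)$.*

The next assumption is [7, Assumption 4] and is in force throughout.

**Assumption 2.** *$f\in\mathcal S(0,\beta_f)$, $g\in\mathcal S(\mu_g,\beta_g)$ with $\mu_g>0$, and $A$ has full column rank.*

The extreme singular values of $A$ are denoted by $\sigma_{\max}\ge\sigma_{\min}>0$, and we abbreviate $\beta_p:=\beta_f+\sigma_{\max}^2/\mu_g$.

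We also use two scalar facts. For $\rho\in[0,1)$, convexity of the square gives

$$(\rho s+t)^2\le\rho s^2+\frac{t^2}{1-\rho}.\tag{4}$$

Next, suppose that two nonnegative sequences satisfy

$$V^{k+1}\le V^k-cW^k,\qquad V^k\le CW^k\tag{5}$$

with constants $c,C>0$. Then $V^{k+1}\le(1-c/C)V^k$ and $W^k\le V^k/c$, so both converge exponentially to $0$.

## III. Dynamic Inexact Oracles

We measure the accuracy of an oracle by the residual of the inner problem,

$$r^k:=\nabla g(y^k)-Ax^k.$$

In this section, the input $\{x^k\}$ is an arbitrary sequence.

### A. The residual of gradient descent

The oracle in the PDGM is

$$y^{k+1}=y^k-\eta_2r^k,\qquad 0<\eta_2\le\frac{2}{\mu_g+\beta_g}.\tag{6}$$

**Lemma 3.** *The oracle (6) satisfies $\|r^{k+1}\|\le(1-\mu_g\eta_2)\|r^k\|+\sigma_{\max}\|x^{k+1}-x^k\|$.*

*Proof.* With $\tau=(\mu_g+\beta_g)/2$, the constraint $(v,w)\in\mathsf{sec}(\mu_g,\beta_g)$ reads $\|w-\tau v\|\le(\tau-\mu_g)\|v\|$. Since $\eta_2\tau\le1$, it implies

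$$\|v-\eta_2w\|\le(1-\eta_2\tau)\|v\|+\eta_2\|w-\tau v\|\le(1-\mu_g\eta_2)\|v\|.\tag{7}$$

Take $v=y^{k+1}-y^k=-\eta_2r^k$ and $w=\nabla g(y^{k+1})-\nabla g(y^k)$. The claim follows from $r^{k+1}=-(v-\eta_2w)/\eta_2-A(x^{k+1}-x^k)$. ∎

### B. The increments of a general oracle

The general oracle of [7] has state $\xi=(\xi_1,\xi_2)\in\mathbb R^m\times\mathbb R^m$ and evolves by

$$\xi^{k+1}=A_{\rm io}\xi^k+B_{\rm io}\big[\nabla g(v^k)-Ax^k\big],\qquad v^k=C_{\rm io}\xi^k,\qquad y^k=E_{\rm io}\xi^k,\tag{8}$$

where, for real constants $c_1,c_2,c_3$ and a step size $\eta_2>0$,

$$A_{\rm io}=\begin{bmatrix}(1+c_1)I&-c_1I\\ I&0\end{bmatrix},\qquad B_{\rm io}=\begin{bmatrix}-\eta_2I\\0\end{bmatrix},$$

$$C_{\rm io}=\begin{bmatrix}(1+c_2)I&-c_2I\end{bmatrix},\qquad E_{\rm io}=\begin{bmatrix}(1+c_3)I&-c_3I\end{bmatrix}.$$

The parameters are required to satisfy [7, Assumption 9], which we restate.

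**Assumption 4.** *There are $P\succ0$ and $\rho\in[0,1)$ such that $\|A_{\rm io}\xi+B_{\rm io}w\|_P\le\rho\|\xi\|_P$ whenever $(C_{\rm io}\xi,w)\in\mathsf{sec}(\mu_g,\beta_g)$.*

**Lemma 5** (Increments). *Let $\delta^k:=\xi^{k+1}-\xi^k$. Under Assumption 4, there are constants $a,b>0$ such that*

$$\|\delta^{k+1}\|_P\le\rho\|\delta^k\|_P+b\|x^{k+1}-x^k\|,\qquad \|r^k\|\le a\|\delta^k\|_P.$$

*Proof.* Subtracting two consecutive updates gives

$$\delta^{k+1}=A_{\rm io}\delta^k+B_{\rm io}\big[\nabla g(v^{k+1})-\nabla g(v^k)\big]-B_{\rm io}A(x^{k+1}-x^k).$$

Since $v^{k+1}-v^k=C_{\rm io}\delta^k$, Proposition 1 lets us apply Assumption 4 to the first two terms. This proves the first inequality with $b=\sigma_{\max}\|P^{1/2}B_{\rm io}\|$.

Written in components, (8) gives $\delta_2^k=\xi_1^k-\xi_2^k$ and

$$\nabla g(v^k)-Ax^k=(c_1\delta_2^k-\delta_1^k)/\eta_2,\qquad y^k-v^k=(c_3-c_2)\delta_2^k.$$

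Both right sides are linear in $\delta^k$. The second inequality therefore follows from $\|r^k\|\le\|\nabla g(v^k)-Ax^k\|+\beta_g\|y^k-v^k\|$. ∎

## IV. Convergence Analysis

Set $\hat x^k:=x^k-x^\star$, $\hat y^k:=y^k-y^\star$, and $u^k:=\nabla f(x^k)+A^Ty^k$, so that (3) becomes $\hat x^{k+1}=\hat x^k-\eta_1u^k$. Progress is measured by

$$D^k:=(\hat x^k)^Tu^k+(\hat y^k)^Tr^k.$$

The next lemma holds at every point $(x,y)$, so we omit the index.

**Lemma 6** (Monotonicity). *There is a constant $K$ such that*

$$\mu_g\|\hat y\|^2\le D,\qquad \|u\|^2\le\beta_pD,\qquad \|\hat x\|^2+\|\hat y\|^2\le K\big(D+\|r\|^2\big).$$

*Proof.* Let $w_f=\nabla f(x)-\nabla f(x^\star)$ and $w_g=\nabla g(y)-\nabla g(y^\star)$. By (2), $u=w_f+A^T\hat y$ and $r=w_g-A\hat x$. The terms containing $A$ cancel in $D$, leaving $D=D_f+D_g$ with $D_f=\hat x^Tw_f$ and $D_g=\hat y^Tw_g$.

Proposition 1 gives $D_f\ge0$, $\|w_f\|^2\le\beta_fD_f$, and $\mu_g\|\hat y\|^2\le D_g$. The first claim follows, and the Cauchy–Schwarz inequality gives the second:

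$$\|u\|\le\sqrt{\beta_fD_f}+\sqrt{(\sigma_{\max}^2/\mu_g)D_g}\le\sqrt{\beta_pD}.$$

The third follows from the first and $\sigma_{\min}\|\hat x\|\le\|w_g-r\|\le\beta_g\|\hat y\|+\|r\|$. ∎

The two theorems below are proved independently of each other.

### A. The oracle based on gradient descent

**Theorem 7.** *Let $\{x^k\}$ and $\{y^k\}$ be generated by (3) and (6) from any initial point, with $\eta_1>0$ and*

$$\eta_1\Big(1+\frac{\sigma_{\max}^2\eta_1}{\mu_g^2\eta_2}\Big)<\frac2{\beta_p}.\tag{9}$$

*Then $x^k\to x^\star$ and $y^k\to y^\star$ exponentially.*

*Proof.* Let $U^k=\|\hat x^k\|^2/\eta_1+\|\hat y^k\|^2/\eta_2$. Expanding the squares, and applying (4) to Lemma 3, we obtain

$$\begin{aligned}
U^{k+1}&=U^k-2D^k+\eta_1\|u^k\|^2+\eta_2\|r^k\|^2,\\
\|r^{k+1}\|^2&\le(1-\mu_g\eta_2)\|r^k\|^2+\frac{\sigma_{\max}^2\eta_1^2}{\mu_g\eta_2}\|u^k\|^2.
\end{aligned}$$

Put $V^k=U^k+\lambda\|r^k\|^2$ with $\lambda>0$. Since $\|u^k\|^2\le\beta_pD^k$,

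$$V^{k+1}\le V^k-\Big[2-\beta_p\eta_1\Big(1+\frac{\lambda\sigma_{\max}^2\eta_1}{\mu_g\eta_2}\Big)\Big]D^k-\eta_2\big[\lambda\mu_g-1\big]\|r^k\|^2.$$

By (9), both brackets are positive for $\lambda$ slightly above $1/\mu_g$. By Lemma 6, both $V^k$ and $\|\hat x^k\|^2+\|\hat y^k\|^2$ are at most a constant times $W^k:=D^k+\|r^k\|^2$. Thus (5) holds, and the errors decay exponentially. ∎

**Remark 8.** Theorem 7 contains [7, Thm. 8]. With $\mu_p=\sigma_{\min}^2/\beta_g$, $\alpha_p=\mu_p\beta_p/(\mu_p+\beta_p)$, and $\alpha_g=\mu_g\beta_g/(\mu_g+\beta_g)$, the condition imposed there is

$$0<\eta_1<\min\Big\{\frac{\alpha_p\alpha_g\mu_g\eta_2}{\sigma_{\max}^2(\alpha_p+\beta_p)},\ \frac2{\mu_p+\beta_p}\Big\}.\tag{10}$$

Since $\alpha_g\le\mu_g$ and $\alpha_p\le\mu_p$, the first bound gives $\sigma_{\max}^2\eta_1/(\mu_g^2\eta_2)<\mu_p/\beta_p$. The second bound then gives (9).

The range (10) shrinks to nothing as $\sigma_{\min}\to0$, whereas (9) does not involve $\sigma_{\min}$. For linear $f$, a range that does not shrink was already found in [1, Cor. 1]. As an example, take the scalar problem $L(x,y)=xy-y^2/2$ with $\eta_2=1$. Then (10) reads $\eta_1<1/6$ and (9) reads $\eta_1<1$. The latter is exact, because the iteration has characteristic polynomial $z^2-z+\eta_1$.

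### B. Oracles based on general first-order algorithms

We now prove the main theorem, [7, Thm. 10].

**Theorem 9.** *Suppose that Assumptions 2 and 4 hold. There is $\bar\eta>0$ such that, for every $\eta_1\in(0,\bar\eta)$ and every initial state $(x^0,\xi^0)$, the sequences generated by (3) and (8) satisfy $x^k\to x^\star$ and $y^k\to y^\star$ exponentially.*

*Proof.* By Lemmas 5 and 6,

$$2(\hat x^k)^Tu^k=2D^k-2(\hat y^k)^Tr^k\ge2D^k-\mu_g\|\hat y^k\|^2-\frac{\|r^k\|^2}{\mu_g}\ge D^k-\frac{a^2}{\mu_g}\|\delta^k\|_P^2.$$

Expanding $\|\hat x^k-\eta_1u^k\|^2$, and applying (4) to Lemma 5, we obtain

$$\begin{aligned}
\|\hat x^{k+1}\|^2&\le\|\hat x^k\|^2-\eta_1D^k+\frac{\eta_1a^2}{\mu_g}\|\delta^k\|_P^2+\eta_1^2\|u^k\|^2,\\
\|\delta^{k+1}\|_P^2&\le\rho\|\delta^k\|_P^2+\frac{\eta_1^2b^2}{1-\rho}\|u^k\|^2.
\end{aligned}$$

Add these and use $\|u^k\|^2\le\beta_pD^k$. For $V^k:=\|\hat x^k\|^2+\|\delta^k\|_P^2$, the result is

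$$V^{k+1}\le V^k-\eta_1\Big[1-\eta_1\beta_p\Big(1+\frac{b^2}{1-\rho}\Big)\Big]D^k-\Big[1-\rho-\frac{\eta_1a^2}{\mu_g}\Big]\|\delta^k\|_P^2.$$

Both brackets are positive when

$$\eta_1<\bar\eta:=(1-\rho)\min\Big\{\frac1{\beta_p(1-\rho+b^2)},\ \frac{\mu_g}{a^2}\Big\}.$$

By Lemma 6 and $\|r^k\|\le a\|\delta^k\|_P$, both $V^k$ and $\|\hat x^k\|^2+\|\hat y^k\|^2$ are at most a constant times $W^k:=D^k+\|\delta^k\|_P^2$. Thus (5) holds, and the errors decay exponentially. ∎

Han applies the theorem to Nesterov's method for sufficiently small $\beta_g/\mu_g$ [7, Cor. 11], relying on a numerical verification of Assumption 4. That application can also be checked by hand. The constant $4/3$ below is not optimized.

**Corollary 10.** *Let $\beta_g/\mu_g\le4/3$ and $\gamma=(\sqrt{\beta_g}-\sqrt{\mu_g})/(\sqrt{\beta_g}+\sqrt{\mu_g})$. The conclusion of Theorem 9 holds for Nesterov's method, which is (8) with $c_1=c_2=\gamma$, $c_3=0$, and $\eta_2=1/\beta_g$.*

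*Proof.* Take $P=\operatorname{diag}(2I,I)$. Since $0\le\gamma<1$, the vector $v=C_{\rm io}\xi$ satisfies $\|v\|^2\le(2\|\xi_1\|+\|\xi_2\|)^2\le3\|\xi\|_P^2$. If $(v,w)\in\mathsf{sec}(\mu_g,\beta_g)$, then (7) gives $\|v-\eta_2w\|\le\|v\|/4$. Hence

$$\|A_{\rm io}\xi+B_{\rm io}w\|_P^2=2\|v-\eta_2w\|^2+\|\xi_1\|^2\le\big(\tfrac38+\tfrac12\big)\|\xi\|_P^2,$$

and Assumption 4 holds with $\rho=\sqrt{7/8}$. ∎

## V. Conclusions

Exponential convergence with a dynamic inexact oracle can be proved without referring to the exact oracle. The contraction hypothesis controls the increments of the oracle state, the increments control the residual, and monotonicity of the gradients supplies the decrease in the primal error. The rank condition enters the convergence argument only through the last inequality of Lemma 6, so it affects the rate but not our step-size bounds. The simplification rests on the cancellation of the coupling terms in (1), which a general small-gain analysis does not use.

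## Appendix

*Proof of (2).* This standard fact is part of the setting of [7]; we include a direct proof for completeness. The function $p$ is finite and convex, hence continuous. For $x\neq0$, the choice $y=RAx/\|Ax\|$ gives

$$p(x)\ge f(0)+\big(R\sigma_{\min}-\|\nabla f(0)\|\big)\|x\|-\max_{\|y\|=R}g(y).$$

Taking $R$ large shows that $p$ has a minimizer $x^\star$. Let $y^\star$ maximize $L(x^\star,\cdot)$, so that $\nabla g(y^\star)=Ax^\star$, and put $u=\nabla f(x^\star)+A^Ty^\star$. For all $h$ and $y$,

$$L(x^\star+h,y)-p(x^\star)\le u^Th+\tfrac{\beta_f}2\|h\|^2+(y-y^\star)^TAh-\tfrac{\mu_g}2\|y-y^\star\|^2\le u^Th+\tfrac{\beta_p}2\|h\|^2.$$

The maximum of the left side over $y$ is nonnegative, so the choice $h=-u/\beta_p$ forces $u=0$. This proves (2).

It follows that $x^\star$ minimizes $L(\cdot,y^\star)$, so $d(y^\star)=L(x^\star,y^\star)>L(x^\star,y)\ge d(y)$ for $y\ne y^\star$. Thus $y^\star$ is the unique dual optimizer, and $Ax^\star=\nabla g(y^\star)$ determines $x^\star$ uniquely. ∎
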